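\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bone}{\mathbf{1}}
\DeclareMathOperator{\err}{err}

\title{LOWER BOUNDS FOR CASCADIC MULTIGRID\\ WITH HEAVY EDGE COARSENING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the estimates of Urschel, Hu, Xu and Zikatanov for the geometric cascadic eigensolver do not extend to their algebraic algorithm for the Fiedler vector, even on grids. We first take the unweighted grid with $n$ vertices in dimension $d\ge2$, coarsened with random tie-breaking. Suppose the first coarse problem is solved, from its Laplacian, exactly or to a small constant relative accuracy. Then, with high probability, a relative eigenvalue error of the order of the squared mesh size costs $\Omega(n^{1+4/(d(d+2))})$ operations with power iteration, and $\Omega(n^{1+2/(d(d+2))})$ with any polynomial smoother. We then construct rectangular grids, with weights arbitrarily close to one, on which a small constant relative error already costs $\Omega(n^{1+1/d})$ for all polynomial smoothers and starting vectors. For power iteration with an exact coarsest solve, it costs $\Omega(n^{1+2/d})$ under every smoothing schedule. The last two bounds match the cost of using no coarse levels at all.
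\end{abstract}

\section{Introduction}

Multilevel computation of the Fiedler vector is a standard tool in graph partitioning \cite{BS} and graph drawing \cite{KCH}. The simplest methods are cascadic: an approximation travels from the coarsest graph to the finest, is smoothed on each level, and never returns. Urschel, Hu, Xu and Zikatanov \cite{UHXZ} proposed such a method, built from heavy edge coarsening (HEC) and power iteration. Following Bornemann and Deuflhard \cite{BD}, they analyzed a finite element counterpart. Under full elliptic regularity, their estimates give an eigenvalue error $O(h^2)$ in $O(n\log^3n)$ operations for $d=2$ and $O(n)$ operations for $d=3$, where $h$ is the mesh size. They offered numerical evidence that these results carry over to HEC on general graphs. Gandhi \cite{G} later reported linear running times for a Gauss--Seidel variant, and suggested Lanczos smoothing.

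The other theory known to us leaves this question open. Han, Xie and Xu \cite{HXX} prove optimality of a cascadic eigensolver, again for nested finite element spaces. Loukas and Vandergheynst \cite{LV} and Loukas \cite{Lo} give upper bounds for the spectral error caused by graph coarsening. On the negative side, Bornemann and Krause \cite{BK} show that geometric cascadic multigrid with linear elements is not optimal in the $L^2$ norm. It is also well known that piecewise constant prolongation inflates the energy of smooth vectors, by a factor that depends on the aggregates \cite{Br,LB}. Inflation alone does not make a cascade slow, however (see Remark~\ref{rem:regular}). We know of no earlier lower bound on the work of the algebraic algorithm.

In this paper, we prove two such bounds. The first concerns the unweighted grid, with ties in HEC broken at random (Theorem~\ref{thm:random} and Corollary~\ref{cor:work}). It assumes that the vector on the first coarse level is computed from the coarse Laplacian and is algebraically smooth, with Rayleigh quotient $O(h^2)$. An exact coarse solve qualifies. With high probability, the relative eigenvalue error then decays no faster than a power of the number of smoothing steps, for a range of steps specified in the theorem. To reach $O(h^2)$, power iteration needs $\Omega(n^{3/2})$ operations for $d=2$ and $\Omega(n^{19/15})$ for $d=3$. No polynomial smoother, Lanczos included, brings the cost down to nearly linear.

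The reason is that a positive fraction of the vertices choose between two aggregates by coin tosses that leave no trace in the coarse Laplacian. Wherever the coarse vector differs on the two aggregates, prolongation adds independent noise, and this noise is present at low frequencies as well as high ones. The main difficulty is to show that a smooth coarse vector cannot be nearly flat at almost all of these vertices. For this we combine three established ideas: local weak limits \cite{AS}, sublinearity of correctors in stochastic homogenization (see \cite{Bi}), and local modification as used in percolation \cite{BuK}.

The second bound concerns the worst case, and needs no smoothness assumption (Theorem~\ref{thm:worst}). We perturb the weights of a rectangular grid by an arbitrarily small amount, so that the energy inflation is uneven. A small constant relative error then costs as much, up to a constant factor, as it does with no coarse levels. This holds for arbitrary polynomial smoothers with any starting vector, and for power iteration with an exact coarsest solve and any schedule.

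Section~\ref{sec:method} describes the methods under study. Section~\ref{sec:random} treats the unweighted grid, and Section~\ref{sec:worst} gives the worst-case example. In Section~\ref{sec:conclusion} we discuss the scope of the results and some remaining questions.

\section{Cascadic Methods Based on Heavy Edge Coarsening}\label{sec:method}

Let $L=L_0$ be the Laplacian of a connected weighted graph with $n$ vertices. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $a(u,v)=(Lu,v)$.

HEC \cite[Algorithm 2]{UHXZ} visits the vertices in uniformly random order. A vertex that is still unassigned at its visit selects a neighbor across an edge of largest weight. It joins the aggregate of that neighbor if there is one, and otherwise the two form a new aggregate. Aggregates are numbered in order of creation. A \emph{cascade} consists of the following steps.

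\medskip\noindent
{\bf Step 1}: Apply HEC repeatedly until at most $25$ vertices remain. This gives Laplacians $L_{j+1}=P_j^TL_jP_j$, $0\le j<J$, where the columns of $P_j$ are the indicator vectors of the aggregates.

\noindent
{\bf Step 2}: Choose a vector $y_J$ on the coarsest graph.

\noindent
{\bf Step 3}: For $j=J-1,\dots,0$, let $v_j$ be $P_jy_{j+1}$ minus its mean, and set $y_j=p_j(L_j)v_j$, where $p_j$ is a real polynomial of degree $k_j$.
\medskip

Normalization plays no role, and we assume that the output $y_0$ is nonzero. The polynomials may be chosen adaptively, so Chebyshev and Lanczos smoothing are included. The algorithm of \cite{UHXZ} uses \emph{power iteration},
\[
p_j(L_j)=S_j^{k_j},\qquad S_j=I-L_j/g_j,\qquad g_j=\|L_j\|_\infty .
\]
Note that $0\preceq S_j\preceq I$. Our lower bounds count only the $k_0$ products with $L$, which cost $\Omega(k_0n)$ operations.

\begin{Definition}
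For a nonzero $y\perp\bone$ on level $j$, the Rayleigh quotient and the relative eigenvalue error are
\[
\rho_j(y)=\frac{(L_jy,y)}{\|y\|^2},\qquad \err_j(y)=\frac{\rho_j(y)}{\lambda_2(L_j)}-1 .
\]
\end{Definition}

On the unweighted grid $\{1,\dots,N\}^d$, an orthonormal eigenbasis is indexed by $m\in\{0,\dots,N-1\}^d$:
\begin{equation}\label{eq:modes}
\psi_m(x)\propto\prod_{i=1}^d\cos\frac{\pi m_i(x_i-\frac12)}{N},\qquad
L\psi_m=\Big(\sum_{i=1}^d4\sin^2\frac{\pi m_i}{2N}\Big)\psi_m .
\end{equation}
The Fiedler value is $\lambda=4\sin^2(\pi/2N)$. For $N\ge3$, every larger eigenvalue is at least $2\lambda$.

\begin{Remark}\label{rem:regular}
Suppose that $N$ is even and the aggregates are cubes of side $2$. The prolongation of the coarse Fiedler vector that varies in the first direction is a combination of $\psi_{(1,0,\dots,0)}$ and $\psi_{(N-1,0,\dots,0)}$. A smoother of degree one therefore returns an exact Fiedler vector. So the bounds below do not follow from the use of piecewise constants alone.
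\end{Remark}

\section{Lower Bounds on the Unweighted Grid}\label{sec:random}

In this section the graph is $\{1,\dots,N\}^d$ with unit weights, $d\ge2$, and $n=N^d$. We assume that HEC breaks ties on this graph independently and uniformly at random. We write $P=P_0$, $y=y_1$ and $v=v_0$, and let $D$ be the diagonal of $L_1$. About the coarse levels we assume that
\begin{equation}\label{eq:oneway}
\text{$y$ is a function of $L_1$ and of random numbers independent of the first coarsening.}
\end{equation}
The algorithm of \cite{UHXZ} satisfies \eqref{eq:oneway} for any tolerance or prescribed schedule. \emph{With high probability} means with probability tending to one as $N\to\infty$. The constants $c,C>0$ do not depend on $N$ or on the number of smoothing steps, and $\nabla_eu$ is the difference of $u$ across the edge $e$.

\subsection{Aggregates and Flips}

Give each vertex $x$ a uniform time $t_x\in[0,1]$ and a pointer $\nu(x)$ to a uniform neighbor, all independent. We visit the vertices in order of time, and call $x$ \emph{active} if it is unassigned at its visit. Thus
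\begin{equation}\label{eq:rec}
x\text{ is active}\iff\text{no active $x'$ has $\nu(x')=x$ and $t_{x'}<t_x$.}
\end{equation}
The aggregates are the components formed by the edges $\{x,\nu(x)\}$ with $x$ active. Let $A_x$ be the aggregate of $x$.

The probability that some path with $r$ edges and monotone times starts at a given vertex is at most $2(2d)^r/r!$. Hence \eqref{eq:rec} almost surely has a unique solution on $\Z^d$ as well, and this defines HEC on $\Z^d$.

\begin{Definition}
A vertex is \emph{late} if it is visited after all of its neighbors. A \emph{flip} is an active late vertex $x$ with $d$ neighbors in one aggregate $A$ and $d$ neighbors in another aggregate $B$. If $u$ is constant on aggregates, its \emph{jump} at $x$ is $[u]_x=|u_A-u_B|$. We write $\cP$ for the partition into aggregates, with its flips marked.
\end{Definition}

Late vertices are never adjacent. Consequently,
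\begin{equation}\label{eq:jumps}
\sum_{x\in F}[u]_x^2\le\sum_{e\text{ meets }F}|\nabla_eu|^2\qquad\text{for every set $F$ of flips.}
\end{equation}

\begin{Lemma}\label{lem:local}
Every moment of $|A_x|$ is finite on $\Z^d$, and bounded uniformly in $x$ and $N$ on the grid. With high probability, $\max_x|A_x|\le C(\log N)^d$ and $\sum_x|A_x|^2\le Cn$. The frequency of each finite pattern of $\cP$ on the grid converges in probability to the probability of that pattern on $\Z^d$.
\end{Lemma}

\begin{proof}
If $x$ and $\nu(x)$ are both active, then $t_{\nu(x)}<t_x$. So each aggregate is a tree with one inactive root, and times decrease along every path to the root, except possibly at the last step. If $A_x$ has diameter greater than $2r$, a monotone path with $r$ edges therefore starts within distance $r+1$ of $x$. This has probability at most $Cr^d(2d)^r/r!$, which bounds the moments and the maximum.

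Couple the grid with $\Z^d$ by using the same times, and the same pointers off the boundary. By the estimate for monotone paths, the two patterns around a vertex agree with probability tending to one as its distance from the boundary grows. On $\Z^d$, $\cP$ is a translation-equivariant function of i.i.d.\ variables, so it is ergodic. The ergodic theorem gives the convergence of frequencies. Together with the moment bounds, this shows that $n^{-1}\sum_x|A_x|^2$ converges in probability to a constant.
\end{proof}

The next lemma identifies the information that the coarse Laplacian loses.

\begin{Lemma}\label{lem:coins}
There is a $\sigma$-field $\cF$ that determines $L_1$, $y$, the set of flips, and the aggregate number of every other vertex, and given which the flips choose between their two aggregates by independent fair coins.
\end{Lemma}

\begin{proof}
First reveal all times, and the pointers of the vertices that are not late. Pointers of late vertices do not enter \eqref{eq:rec}, so the active set is now known. No active vertex points to an active late vertex. Such a vertex is therefore a leaf of its aggregate, and it joins an aggregate that already exists. Hence we know the aggregate numbers of all vertices except the active late ones, and with them the set of flips.

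Next reveal the remaining pointers of vertices other than flips, and the random numbers in \eqref{eq:oneway}. Let $\cF$ be generated by everything revealed. The pointers of the flips are still independent and uniform. Whichever of $A$ and $B$ a flip joins, its edges contribute exactly $d$ to the coarse edge $AB$. Thus $L_1$ and $y$ are $\cF$-measurable.
\end{proof}

We also need to insert a flip without disturbing the surrounding aggregates.

\begin{Lemma}\label{lem:insert}
Let $\Omega\subset\Z^d$, $|\Omega|\le K$, be the disjoint union of $A$ and $B$, and let $z\in A$. Suppose that $A\setminus\{z\}$ and $B$ are connected and that each contains $d$ neighbors of $z$. For every function $H\ge0$ of the aggregates outside $\Omega$,
\[
\E[H;\ \Omega\text{ is a union of aggregates}]\le(2d)^KK!\;\E[H;\ A,B\text{ are aggregates and $z$ is a flip}].
\]
\end{Lemma}

\begin{proof}
Solve \eqref{eq:rec} on $\Z^d\setminus\Omega$ alone, and let $E_{\rm out}$ be the event that no active vertex of this solution points into $\Omega$. If $\Omega$ is a union of aggregates, no active pointer crosses its boundary. By uniqueness in \eqref{eq:rec}, $E_{\rm out}$ then holds, and the outside solution gives the outside aggregates.

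List each of $A\setminus\{z\}$ and $B$ so that every vertex after the first has an earlier neighbor in its list. Let the first vertex point to the second, and each other vertex to a fixed earlier neighbor. Let $z$ point to a fixed neighbor in $A$. Visit the first list, then the second, then $z$. This event $E_{\rm in}$ is independent of the outside variables and has probability at least $(2d)^{-K}/K!$. On $E_{\rm out}\cap E_{\rm in}$, the inside and outside solutions together solve \eqref{eq:rec}. They give the aggregates $A$ and $B$, a flip at $z$, and the same outside aggregates.
\end{proof}

\subsection{Jumps of Smooth Vectors}

Our goal is to show that a smooth coarse vector jumps at many flips. We start with a fact about the cube $Q=\{-2,\dots,2\}^d$. Call $U\subset Q$ a \emph{splitting} if $0\in U$, and $U\setminus\{0\}$ and $Q\setminus U$ are connected and each contain $d$ neighbors of $0$.

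\begin{Lemma}\label{lem:split}
For every $q\in Q$ with $\|q\|_\infty=2$, there is a splitting $U\ni q$ such that $U\setminus\{q\}$ is also a splitting.
\end{Lemma}

\begin{proof}
Order $Q$ coordinatewise, and let $O=\{x\in Q:x\le0\}$. Nonempty down-sets and up-sets are connected, so every down-set in which $0$ is maximal is a splitting. We are free to reflect coordinates.

If $q$ has at least two nonzero coordinates, we may assume that two have opposite signs. Then $0$ and $q$ are both maximal in $U=O\cup\{x\in Q:x\le q\}$, and this set works.

Otherwise, assume that $q=-2e_i$, and take $U=O$. Every vertex of $O\setminus\{0,q\}$ is joined within this set to $(-2,\dots,-2)$, by decreasing its coordinates with the $i$th one last. Also, $q$ has the neighbor $q+e_j\in Q\setminus O$ for $j\ne i$. So $O\setminus\{q\}$ is a splitting.
\end{proof}

Let $\Lambda_R=\{-R,\dots,R\}^d$, and let $a_R(u)$ be the sum of $|\nabla_eu|^2$ over the edges that meet $\Lambda_R$. The \emph{flux} of $u$ through a finite set $A$ is $\sum_{x\in A}(Lu)(x)$, where $L$ is now the Laplacian of $\Z^d$.

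Fix $\xi\in\R^d$ and a partition of $\Z^d$ into finite sets. Let $\ell(x)$ be the scalar product of $\xi$ with the barycenter of the part containing $x$. The \emph{Dirichlet solution} $h$ minimizes $a_R$ among the functions that are constant on parts and equal $\ell$ on the parts not contained in $\Lambda_R$. It is the unique such function with zero flux through every part contained in $\Lambda_R$. Finally, let $\Omega_z$ be the union of the aggregates that meet $z+Q$.

\begin{Lemma}\label{lem:dirichlet}
Let $h$ be the Dirichlet solution for HEC on $\Z^d$. For every $z\in\Lambda_{R-K}$ and every edge $e$ at $z$,
\[
\E\big[|\nabla_eh|^2;\ |\Omega_z|\le K\big]\le C_K\,\E\big[[h]_z^2;\ z\text{ is a flip}\big],
\]
where $C_K$ depends only on $K$ and $d$.
\end{Lemma}

\begin{proof}
Suppose that $\Omega=\Omega_z$ has at most $K$ vertices. It is connected, so it lies in $\Lambda_R$. For a partition $\cQ$ of $\Omega$, let $h^\cQ$ be the Dirichlet solution after the aggregates in $\Omega$ are replaced by $\cQ$. Let $h^*$ correspond to $\cQ=\{\Omega\}$, and let $f(A)$ be the flux of $h^*$ through $A$. Then $f(\Omega)=0$, and $w=h^\cQ-h^*$ satisfies
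\begin{equation}\label{eq:test}
a(w,\zeta)=-\sum_{A\in\cQ}f(A)\zeta_A
\end{equation}
for every $\zeta$ that is supported in $\Lambda_R$ and constant on the parts of the modified partition. In particular, we may take $\zeta=w$.

In each aggregate of $\Omega$, choose a spanning forest rooted at its vertices in $z+Q$. This divides $\Omega$ into connected sets $T_q$, $q\in Q$, each inside one aggregate, with $T_q\cap(z+Q)=\{z+q\}$. If $\|q\|_\infty\le1$, then $T_q=\{z+q\}$ and $f(T_q)=0$.

First let $\cQ$ be the original partition. Then
\[
a(w,w)=-\sum_qf(T_q)\big(w(z+q)-w(z)\big)\le C\max_q|f(T_q)|\;a(w,w)^{1/2}.
\]
Put $A_U=\bigcup_{q\in U}T_q$. Since $\nabla_eh=\nabla_ew$, Lemma~\ref{lem:split} gives
\[
|\nabla_eh|\le C\max_q|f(T_q)|\le2C\max_{U\text{ splitting}}|f(A_U)| .
\]

Next let $\cQ=\{A,B\}$, with $A=A_U$ and $B=\Omega\setminus A$. Taking $\zeta=\bone_A$ and then $\zeta=w$ in \eqref{eq:test}, we obtain
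\[
f(A)^2\le2dK\,a(w,w)=2dK\,|f(A)|\,|w_A-w_B| .
\]
Hence $|f(A)|\le2dK\,|h^\cQ_A-h^\cQ_B|$.

The triple $(\Omega,A,B)$ satisfies the hypotheses of Lemma~\ref{lem:insert}, and the number of such triples is bounded in terms of $K$ and $d$. For a fixed triple, $H=|h^\cQ_A-h^\cQ_B|^2$ depends only on the aggregates outside $\Omega$. We apply Lemma~\ref{lem:insert} and sum over the triples.
\end{proof}

This yields a result of Liouville type. In it, $u$ need not be a function of $\cP$.

\begin{Lemma}\label{lem:liouville}
Let $\cP$ have the law of HEC on $\Z^d$. Let $u:\Z^d\to\R$ be random, with $u(0)=0$, $(\cP,\nabla u)$ stationary, and $\E|\nabla_eu|^2<\infty$ for all $e$. Suppose that almost surely $u$ is constant on aggregates, has zero flux through every aggregate, and has zero jump at every flip. Then $u=0$ almost surely.
\end{Lemma}

\begin{proof}
We first identify the slope of $u$. By the mean ergodic theorem, $\xi_i=\lim_{m\to\infty}u(me_i)/m$ exists in $L^2$. Moving the origin by one step changes $u(me_i)$ by an amount bounded in $L^2$, so $\xi$ is invariant under all translations. Moving along one axis at a time, we get
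\begin{equation}\label{eq:sublinear}
\|u(x)-\xi\cdot x\|_{L^2}=o(|x|).
\end{equation}
Moreover, $\xi$ is independent of $\cP$. Indeed, for bounded $f_1,f_2$, the expectation $\E f_1(\xi)f_2(\cP)$ is unchanged when $f_2$ is averaged over translations, and these averages tend to $\E f_2(\cP)$.

Let $h$ be the Dirichlet solution with this slope, and put $w=h-u$. We claim that
\begin{equation}\label{eq:close}
\E\,a_R(w)=o(R^d).
\end{equation}
Let $r=\ell-u$, let $d_R(x)$ be the graph distance from $A_x$ to $\Z^d\setminus\Lambda_R$, and put
\[
\tilde r=\operatorname{sgn}(r)\,(|r|-d_R)_+ .
\]
Both $w$ and $\tilde r$ are constant on aggregates, and both equal $r$ on those not contained in $\Lambda_R$. Since $w$ has zero flux through the others, $a_R(w)\le a_R(\tilde r)$. For $e=\{x,x'\}$,
\[
|\nabla_e\tilde r|\le|\nabla_eu|+(1+|\xi|)(|A_x|+|A_{x'}|),
\]
and the right side is stationary, square integrable, and the same for all $R$. Fix $\varepsilon>0$. For $\|x\|_\infty\le(1-\varepsilon)R$ we have $d_R(x)\ge\varepsilon R-|A_x|$, while $\|r(x)\|_{L^2}=o(R)$ by \eqref{eq:sublinear}. So the probability that $\tilde r(x)\ne0$ tends to zero, uniformly in such $x$. Uniform integrability gives $\limsup_RR^{-d}\,\E\,a_R(\tilde r)\le C\varepsilon$, which proves \eqref{eq:close}.

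Now apply Lemma~\ref{lem:dirichlet} conditionally on $\xi$, with $e=\{z,z+e_i\}$, and sum over $z\in\Lambda_{R-K}$. At each flip we have $[h]_z=[w]_z$. By stationarity and \eqref{eq:jumps},
\[
|\Lambda_{R-K}|\;\E\big[u(e_i)^2;\ |\Omega_0|\le K\big]\le2(1+C_K)\,\E\,a_R(w)=o(R^d).
\]
We let $R\to\infty$ and then $K\to\infty$.
\end{proof}

We return to the finite grid. The second condition below is the usual notion of algebraic smoothness in multigrid.

\begin{Definition}
A nonzero vector $y\perp\bone$ on level $1$ is \emph{$(M,\eta)$-smooth} if
\[
\rho_1(y)\le M\lambda\qquad\text{and}\qquad\|D^{-1/2}L_1y\|^2\le\eta\,(L_1y,y).
\]
\end{Definition}

If $y\perp\bone$ and $\bar y$ is the mean of $Py$, then
\begin{equation}\label{eq:norms}
a(v,v)=(L_1y,y),\qquad\|v\|^2=\sum_A|A|(y_A-\bar y)^2\ge\|y\|^2 .
\end{equation}

\begin{Proposition}\label{prop:jumps}
For every $M\ge1$ there is $\eta=\eta(d,M)>0$ such that, with high probability, every $(M,\eta)$-smooth vector $y$ with $(L_1y,y)=n$ satisfies $[y]_x\ge\eta$ for at least $\eta n$ flips $x$.
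\end{Proposition}

\begin{proof}
We first show that the gradient of such a vector is spread out. By \eqref{eq:norms}, $\|v\|^2\ge n/(M\lambda)$. The eigenvalues above $2M\lambda$ account for at most $n/(2M\lambda)$ of this, and the number of other eigenvalues is bounded. So some nonconstant $\psi_m$ with $|m|\le C$ has $|(v,\psi_m)|\ge c\sqrt{n/\lambda}$. Since $|\nabla_e\psi_m|\le C\sqrt{\lambda/n}$ and $\lambda|(v,\psi_m)|\le|a(v,\psi_m)|$, we get
\begin{equation}\label{eq:l1}
\sum_e|\nabla_ev|\ge\gamma n,\qquad\gamma=\gamma(d,M)>0 .
\end{equation}

Suppose the proposition is false. Then for each integer $s\ge1$, the event that its conclusion fails with $\eta=1/s$ has probability bounded away from zero for infinitely many $N$. Condition on this event, choose a violating $y$, and move the origin to an independent uniform vertex $o$. Set $\nabla_ev=0$ for edges outside the grid. By Lemma~\ref{lem:local}, we can take $N=N_s\ge s$ so large that the resulting law of $\cP$ on $\Lambda_s$ is within $1/s$, in total variation, of its law on $\Z^d$.

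We have $\E|\nabla_ev|^2\le1$ for every edge. Hence a subsequence of the laws of $(\cP,\nabla v)$ converges weakly, in the product topology, to the law of a pair $(\cP,\nabla u)$. This pair is stationary because $o$ is uniform, $\cP$ has the law of HEC on $\Z^d$, and $\E|\nabla_eu|^2\le1$.

The flux of $v$ through an aggregate $A$ is $(L_1y)_A$, and $D_{AA}\le2d|A|$. Therefore
\[
\E\,\frac{(L_1y)_{A_o}^2}{|A_o|^2}\le\frac{2d}{s},\qquad
\mathbb P\big(o\text{ is a flip and }[y]_o\ge1/s\big)\le\frac1s .
\]
Aggregates are connected, so the event that a given finite set is an aggregate depends on a finite pattern. It follows that, in the limit, $u$ is constant on aggregates and all its fluxes and jumps vanish. Lemma~\ref{lem:liouville} gives $\nabla u=0$. On the other hand, \eqref{eq:l1} and uniform integrability give $\sum_i\E|u(e_i)-u(0)|\ge\gamma$, a contradiction.
\end{proof}

\subsection{Error and Complexity Estimates}

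We can now show that $v$ contains noise throughout the spectrum. For an interval of integers $I\subset\{1,\dots,N-1\}$, let $\Pi_I$ be the orthogonal projection onto the span of the $\psi_m$ with $m\in I^d$. We use Talagrand's inequality \cite{T}: if $X$ is a convex $\kappa$-Lipschitz function of independent uniform signs, then
\[
\mathbb P(|X-\operatorname{med}X|\ge t)\le4e^{-t^2/(16\kappa^2)} .
\]

\begin{Lemma}\label{lem:noise}
Assume \eqref{eq:oneway}, let $\eta=\eta(d,M)$, and normalize $(L_1y,y)=n$. With high probability, either $y$ is not $(M,\eta)$-smooth, or
\[
\|\Pi_Iv\|^2\ge c|I|^d\qquad\text{for all intervals $I$ with }|I|\ge(\log N)^{2/3}.
\]
\end{Lemma}

\begin{proof}
Condition on $\cF$. By Proposition~\ref{prop:jumps}, it suffices to work on the $\cF$-measurable event that at least $\eta n$ flips have jump at least $\eta$. Discard the flips with jump above $2\eta^{-1/2}$, and those within distance $\eta N/(16d)$ of the boundary. By \eqref{eq:jumps}, a set $F$ of at least $\eta n/2$ flips remains when $N$ is large. Condition also on the coins outside $F$. By Lemma~\ref{lem:coins},
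\[
Py=\tilde v+\frac12\sum_{x\in F}\sigma_x[y]_x\bone_{\{x\}},
\]
where $\tilde v$ is fixed and the $\sigma_x$ are independent uniform signs.

Let $s=|I|$. By \eqref{eq:modes},
\[
(\Pi_I)_{xx}=\prod_{i=1}^d\frac1N\Big(s+\sum_{m\in I}\cos\frac{2\pi m(x_i-\frac12)}N\Big).
\]
Each inner sum is at most $1/\sin(\pi(x_i-\frac12)/N)$ in absolute value, which is bounded for $x\in F$. So $(\Pi_I)_{xx}\ge(s/2N)^d$ on $F$ for large $N$. Thus $X=\|\Pi_Iv\|=\|\Pi_IPy\|$ satisfies
\[
\E X^2\ge\frac14\sum_{x\in F}[y]_x^2(\Pi_I)_{xx}\ge cs^d .
\]
As a function of the signs, $X$ is convex and $\eta^{-1/2}$-Lipschitz. Talagrand's inequality gives first $\operatorname{med}X\ge(\E X^2)^{1/2}-C$, and then $\mathbb P(X^2\le c's^d)\le4e^{-c's^d}$ for some $c'>0$. Since $s^d\ge(\log N)^{4/3}$, a union bound over at most $N^2$ intervals finishes the proof.
\end{proof}

\begin{Theorem}\label{thm:random}
Let $d\ge2$ and $M\ge1$. There are $\eta,c>0$, depending only on $d$ and $M$, with the following property. Apply HEC with random tie-breaking to the unweighted grid $\{1,\dots,N\}^d$, and let $y$ satisfy \eqref{eq:oneway}. With high probability, either $y$ is not $(M,\eta)$-smooth, or both of the following hold.
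\begin{enumerate}[(i)]
\item For all $1\le k\le N/\log N$ and all polynomials $p$ of degree at most $k$ with $p(L)v\ne0$,
\[
\err_0(p(L)v)\ge c\,k^{-(d+2)} .
\]
\item For all $1\le k\le(N/\log N)^2$,
\[
\err_0(S_0^kv)\ge c\,k^{-(d+2)/2} .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
We normalize $a(v,v)=n$ and assume the estimate of Lemma~\ref{lem:noise}. Let $Y$ be the energy of the component of $p(L)v$ in the Fiedler eigenspace, and $Z$ the energy of the rest. Then $Y\le p(\lambda)^2n$ and $\lambda\|p(L)v\|^2\le Y+Z/2$. Hence
\begin{equation}\label{eq:ratio}
\err_0(p(L)v)\ge\frac{Z}{2Y+Z}\ge\min\Big\{\frac12,\ \frac{Z}{4p(\lambda)^2n}\Big\}.
\end{equation}
Put $q(\theta)=p(4d\sin^2(\theta/2))$. Suppose that $\frac\pi NI$ lies in an interval $\Theta\subset[0,\pi]$, and that $|I|\ge(\log N)^{2/3}$. For $m\in I^d$, the eigenvalue of $\psi_m$ is $4d\sin^2(\theta/2)$ for some $\theta\in\Theta$, and it exceeds $\lambda$ because $d\ge2$. Therefore
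\begin{equation}\label{eq:window}
Z\ge c\,|I|^d\min_{\theta\in\Theta}\theta^2q(\theta)^2 .
\end{equation}

For (i), $q$ is an even trigonometric polynomial of degree at most $k$. By Bernstein's inequality $\|q'\|_\infty\le k\|q\|_\infty$, we have $|q|\ge\frac12\|q\|_\infty\ge\frac12|p(\lambda)|$ on some subinterval of $[0,\pi]$ of length $1/(2k)$. Let $\Theta$ be its right half. There $\theta\ge1/(4k)$, and for large $N$ we can take $|I|\ge N/(20k)$. Now \eqref{eq:window} gives $Z\ge c\,k^{-d-2}p(\lambda)^2n$, and \eqref{eq:ratio} gives the claim.

For (ii), $g_0=4d$, so $q(\theta)=\cos^{2k}(\theta/2)$ and $0<p(\lambda)\le1$. Take $s=\lfloor N/(4\sqrt k)\rfloor$, $I=\{s+1,\dots,2s\}$ and $\Theta=[\pi/(4\sqrt k),\pi/(2\sqrt k)]$. On $\Theta$ we have $q\ge1-k\theta^2/4\ge1-\pi^2/16$. So $Z\ge c\,k^{-1-d/2}n$, and we apply \eqref{eq:ratio} again.
\end{proof}

The smoothness hypothesis holds once the coarse levels are moderately successful.

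\begin{Lemma}\label{lem:smooth}
There is $M_0=M_0(d)\ge1$ such that, for fixed $M\ge1$ and $0<\eta\le1$, the following hold with high probability.
\begin{enumerate}[(a)]
\item Every $y$ with $\err_1(y)\le\eta/16$ is $(M_0,\eta)$-smooth.
\item If $z\perp\bone$, $\rho_1(z)\le M\lambda$ and $k\ge(\log N)^{d+1}$, then $S_1^kz$ is $(M,\eta)$-smooth.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\mu=\lambda_2(L_1)$. By \eqref{eq:norms}, $\mu\ge\lambda$. For an upper bound, let $f_A$ be the first coordinate of some vertex of $A$. By Lemma~\ref{lem:local}, $(L_1f,f)\le C\sum_x|A_x|^2\le Cn$, and at least half of the vertices have $|A_x|\le C$. For any real $b$, at least $n/8$ of these vertices have $|x_1-b|\ge N/8$. Hence
\[
\sum_A(f_A-b)^2=\sum_x\frac{(f_{A_x}-b)^2}{|A_x|}\ge cnN^2 ,
\]
and so $\mu\le M_0\lambda/2$ for a suitable $M_0$.

Let $y^\tau$ be the component of $y$ on the eigenvalues of $L_1$ above $\tau$. From $D\succeq I$ and $L_1\preceq2D$ we get
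\[
\|D^{-1/2}L_1y\|^2\le2\tau(L_1y,y)+4(L_1y^\tau,y^\tau).
\]
For (a), take $\tau=2\mu$, which tends to zero, and note that
\[
(L_1y^\tau,y^\tau)\le2((L_1-\mu I)y,y)\le\tfrac\eta8(L_1y,y).
\]
For (b), let $\|z\|=1$, $y=S_1^kz$ and $\tau=\eta/4$. Power iteration does not increase the Rayleigh quotient. At least half of $\|z\|^2$ lies on eigenvalues at most $2M\lambda$, so
\[
\frac{(L_1y^\tau,y^\tau)}{(L_1y,y)}\le\frac{M\lambda\,(1-\tau/g_1)^{2k}}{\frac12\lambda\,(1-2M\lambda/g_1)^{2k}} .
\]
This tends to zero because $g_1\le4d\max_x|A_x|\le C(\log N)^d$.
\end{proof}

Combining the lemma with Theorem~\ref{thm:random}, we obtain the complexity bound.

\begin{Corollary}\label{cor:work}
There is $\delta=\delta(d)>0$ with the following property. Fix $M,K\ge1$, and run a cascade satisfying \eqref{eq:oneway} on the unweighted grid, with random tie-breaking. With high probability, the following implication holds. Suppose that
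\begin{enumerate}[(a)]
\item $\err_1(y_1)\le\delta$, or
\item $\rho_1(v_1)\le M\lambda$ and level $1$ performs at least $(\log N)^{d+1}$ steps of power iteration.
\end{enumerate}
If $\err_0(y_0)\le KN^{-2}$, then, for some $c=c(d,M,K)>0$,
\[
k_0n\ge\begin{cases}
c\,n^{1+\frac{4}{d(d+2)}},&\text{for power iteration on level }0,\\[2pt]
c\,n^{1+\frac{2}{d(d+2)}},&\text{for any polynomial smoother on level }0.
\end{cases}
\]
\end{Corollary}

Table~\ref{tab:work} compares these bounds with the geometric ones.

\begin{table}[ht]
\caption{Work for eigenvalue error $O(h^2)$; the HEC columns assume the hypotheses of Corollary~\ref{cor:work}}\label{tab:work}
\begin{center}
\begin{tabular}{c|c|c|c}
$d$ & Geometric, power iteration \cite{UHXZ} & HEC, power iteration & HEC, any polynomial\\ \hline\hline
2 & $O(n\log^3n)$ & $\Omega(n^{3/2})$ & $\Omega(n^{5/4})$\\
3 & $O(n)$ & $\Omega(n^{19/15})$ & $\Omega(n^{17/15})$
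\end{tabular}
\end{center}
\end{table}

\section{A Grid on Which the Coarse Levels Do Not Help}\label{sec:worst}

Let $d\ge2$, $b=2^t$ with $t$ large, and $0<\varepsilon\le1$. We consider the rectangular grid
\[
\{-b/2+1,\dots,32b\}\times\{1,\dots,2b\}^{d-1}.
\]
Its long side has $N=65b/2$ vertices, and $n$ is of order $N^d$.

We first prescribe a hierarchy of partitions into boxes. Each step merges intervals in one coordinate direction. The first step acts in direction $1$. It groups $\{-b/2+1,\dots,b\}$ into consecutive triples and $\{b+1,\dots,32b\}$ into consecutive pairs, which gives $16b$ intervals. Every later step merges consecutive intervals in pairs. After the first step, we take one step in each of the directions $2,\dots,d$. We then perform $t$ rounds, each consisting of one step in each of the directions $2,\dots,d,1$, in that order.

An edge that first lies inside a box after step $j$ receives weight $1+\varepsilon/j$. All other edges receive weight $1$. We call the resulting graph $G_{b,\varepsilon}$.

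\begin{Lemma}\label{lem:hierarchy}
On $G_{b,\varepsilon}$, HEC produces the prescribed hierarchy for all visiting orders and all ways of breaking ties. The coarsest graph is a path with $16$ vertices and equal weights.
\end{Lemma}

\begin{proof}
At the start of round $r$, the side lengths are $2^r$ in directions $2,\dots,d$, and lie in $[2^r,3\cdot2^{r-1}]$ in direction $1$. So every step, including those before the first round, acts in a direction in which every box is shortest. The faces removed by a step are therefore largest faces of their boxes, and their edges are strictly heavier than all other remaining edges. Hence the heaviest coarse edges at each box stay within its prescribed pair or triple. On a path with two or three vertices, HEC always forms a single aggregate. The last two graphs are paths with $32$ and $16$ vertices, so the coarsening stops where claimed.
\end{proof}

All vectors of a cascade on $G_{b,\varepsilon}$ thus depend on the first coordinate only. Indeed, this is true of $y_J$, and on such vectors $L_j$ acts as a positive multiple of the Laplacian $\Delta_j$ of a weighted path. The vertices of this path are the intervals in direction $1$, and its weights are the fine weights between them. From now on we regard all vectors as vectors on these paths.

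For $x\in\{-b/2+1,\dots,32b\}$, let $\tau(x)$ be the distance from $x-\frac12$ to $\{2b,6b,\dots,30b\}$. Let $\mathcal Z_s$ be the space of vectors that have mean zero, depend only on $\tau(x)$, and vanish where $\tau(x)>s$. The next lemma gives linear constraints that no coarse smoothing can remove.

\begin{Lemma}\label{lem:invariant}
In every cascade on $G_{b,\varepsilon}$ we have $v_0\perp\mathcal Z_b$. Moreover, $\Delta_0\mathcal Z_s\subset\mathcal Z_{s+1}$ for integers $1\le s<b$.
\end{Lemma}

\begin{proof}
For $j\ge1$, the path on level $j$ consists of $16$ blocks of equal length, one for each coarsest vertex. Adjacent blocks are mirror images of each other, including their weights. Fold the path onto its first block by successive reflections, and let $\Phi_j$ add up the $16$ values over each point.

The extension $\Phi_j^T$ has zero differences between blocks, so $\Phi_j\Delta_j=\Delta_j'\Phi_j$, where $\Delta_j'$ is the Laplacian of the first block. Folding also commutes with the prolongations between these levels, and maps constants to constants. Since $\Phi_Jy_J$ has just one entry, induction shows that $\Phi_1y_1$ is constant.

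Each half-integer value $\tau<b$ is taken at $16$ points $x$, all greater than $b$. Such a point lies in interval number $\lceil x/2\rceil$ on level $1$, and these $16$ intervals form one fiber of the folding. Hence the sum of $v_0$ over the $16$ points does not depend on $\tau$, and $v_0\perp\mathcal Z_b$.

For $x\ge b$, the weight of the edge $\{x,x+1\}$ depends only on the largest power of two dividing $x$. So, within distance $b$ of each of $2b,6b,\dots,30b$, the weights off the central edge follow the same symmetric pattern. A vector in $\mathcal Z_s$ has zero difference across the central edges. Its image under $\Delta_0$ therefore depends only on $\tau$, vanishes where $\tau>s+1$, and has mean zero.
\end{proof}

\begin{Theorem}\label{thm:worst}
There are absolute constants $\varepsilon_0,c_0,c_1>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and all sufficiently large $b=2^t$. A cascade on $G_{b,\varepsilon}$ has $\err_0(y_0)\ge c_0$ in each of these cases, whatever the values of $k_1,\dots,k_{J-1}$.
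\begin{enumerate}[(i)]
\item The vector $y_J$ and the polynomials are arbitrary, and $k_0\le N/65$.
\item The vector $y_J$ is monotone (for example, the coarsest Fiedler vector), all levels use power iteration, and $k_0\le c_1N^2$.
\end{enumerate}
A relative error below $c_0$ therefore costs $\Omega(n^{1+1/d})$ and $\Omega(n^{1+2/d})$ operations, respectively.
\end{Theorem}

\begin{proof}
Let $\psi(x)=\cos(\pi(x+\frac b2-\frac12)/N)$, the Fiedler vector of the unweighted path, with eigenvalue $\lambda$. Let $\zeta(x)=\sin(4\pi\tau(x)/b)$ where $\tau(x)<b/2$, and $\zeta(x)=0$ elsewhere. Then $\zeta\in\mathcal Z_{b/2}$. The sum of $\psi$ over the $16$ points with a given $\tau<b$ is $\kappa\cos(\pi\tau/N)$, where
\[
\kappa=2\sum_{i=0}^7\cos\frac{(8i+5)\pi}{65}=2\cos\frac{33\pi}{65}\cdot\frac{\sin(32\pi/65)}{\sin(4\pi/65)}\ne0 .
\]
Consequently,
\[
\lim_{b\to\infty}\frac{(\zeta,\psi)}b=\kappa\int_0^{1/2}\sin(4\pi s)\cos\frac{2\pi s}{65}\,ds .
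\]
The integral is positive, because the cosine is strictly decreasing. So $|(\zeta,\psi)|\ge\gamma N$ for an absolute constant $\gamma>0$.

We claim that it suffices to prove
\begin{equation}\label{eq:goal}
|(\zeta,y_0)|\le\gamma\,|(\psi,y_0)| .
\end{equation}
Write $y_0=\alpha\psi+w$ with $w\perp\psi$. Since $\|\psi\|^2=N/2$, \eqref{eq:goal} gives $|(\zeta,w)|\ge\gamma|\alpha|N/2$. As $\|\zeta\|^2\le N$, this implies $\|w\|\ge\frac\gamma2\|\alpha\psi\|$. All weights lie in $[1,1+\varepsilon]$, so
\[
\rho_0(y_0)\ge\lambda\Big(1+\frac{\gamma^2}{4+\gamma^2}\Big),\qquad\lambda_2(L)\le(1+\varepsilon)\lambda .
\]
This proves the claim if $\varepsilon_0$ and $c_0$ are small enough.

In case (i) we have $k_0\le b/2$. Lemma~\ref{lem:invariant} gives $p_0(\Delta_0)\zeta\in\mathcal Z_b$, and so $(\zeta,y_0)=(p_0(\Delta_0)\zeta,v_0)=0$.

In case (ii), we may assume that $y_J$ is nonincreasing. The number $g_j$ is at least twice every edge weight on level $j$, so $S_j$ acts on successive differences through a nonnegative matrix. Hence $v_0$ is nonincreasing. It has mean zero, so it is a nonnegative combination of the vectors $\chi_s$, $1\le s<N$, where $\chi_s$ is the indicator of the first $s$ points minus $s/N$. These satisfy
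\[
(\psi,\chi_s)=\frac{\sin(\pi s/N)}{2\sin(\pi/2N)}\ge\frac{s(N-s)}N=\frac12\|\chi_s\|_1 .
\]
It follows that $(\psi,v_0)\ge\frac12\|v_0\|_1$.

Let $\chi$ be $\zeta$ or $\psi$, so that $(\Delta_0\chi,\chi)\le C/N$, and put $f=\chi-S_0^{k_0}\chi$. On the spectrum of $\Delta_0$ we have $(1-(1-\mu/g_0)^{k_0})^2\le\min\{1,k_0\mu\}$. Thus $\|f\|^2\le Ck_0/N$ and $\|\nabla f\|^2\le C/N$. Since $f$ has mean zero,
\[
\|f\|_\infty^2\le\sum_e\big|\nabla_e(f|f|)\big|\le2\|f\|\,\|\nabla f\|\le C\sqrt{c_1}=:\vartheta^2 .
\]
Using $(\zeta,v_0)=0$, we obtain $|(\zeta,y_0)|\le\vartheta\|v_0\|_1$ and $(\psi,y_0)\ge(\frac12-\vartheta)\|v_0\|_1$. This gives \eqref{eq:goal} when $c_1$ is small enough.
\end{proof}

\begin{Remark}
Both orders are attained without coarse levels. Comparison with the unweighted box shows that the eigenvalues of $G_{b,\varepsilon}$ satisfy $\lambda_3\ge3\lambda_2$ and $\lambda_i\ge c\,i^{2/d}\lambda_2$ for $i\ge2$. Let $z\perp\bone$ be a standard Gaussian vector, with coefficients $z_i$ in an eigenbasis. Then
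\[
\err_0(p(L)z)\le\frac1{z_2^2}\sum_{i\ge3}\frac{\lambda_i}{\lambda_2}\,\frac{p(\lambda_i)^2}{p(\lambda_2)^2}\,z_i^2 .
\]
With probability $0.99$, this falls below any fixed tolerance after $O(N^2)$ steps of power iteration. The same is achieved in degree $O(N)$ by $p(g_0\sin^2\theta)=(\sin m\theta/\sin\theta)^{2r}$. Here $\lambda_2=g_0\sin^2\theta_2$, $m$ is the integer nearest to $\pi/(2\theta_2)$, and $r$ is a large constant, since then $|p(\lambda_i)/p(\lambda_2)|\le(2\lambda_2/\lambda_i)^r$.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that the algebraic cascadic eigensolver is separated from its geometric model by a power of $n$. On the unweighted grid with random tie-breaking, even an exact solve on the first coarse level leaves noise that polynomial smoothing removes only slowly. On a nearly unweighted rectangular grid, the hierarchy saves at most a constant factor once a small constant relative error is required. These statements do not conflict with the timings in \cite{UHXZ,G}, which use a fixed stopping tolerance rather than an error relative to $\lambda_2$.

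The exponents in Theorem~\ref{thm:worst} are sharp, although the constant $c_0$ given by our proof is very small. We do not claim that the exponents in Corollary~\ref{cor:work} are sharp, since its proof uses only the noise from flips and ignores the fluctuations of the coarse weights. Section~\ref{sec:random} also does not cover deterministic tie-breaking, or coarse solvers that are given the sizes of the aggregates. Neither theorem covers Gauss--Seidel smoothing. Determining the exact cost on the unweighted grid, and treating these variants, are natural next steps.

\end{document}
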